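\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Sgeo}{S^{\mathrm{(geo)}}}

\begin{document}

\title{How much of parameter space must be gapped\\ for predicting ground state properties?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local ground state properties of a parameterized $n$-qubit lattice Hamiltonian can be learned from $\mathcal{O}(\log n)$ samples if the Hamiltonian is gapped at every point of the parameter cube.
We determine how far this hypothesis can be relaxed.
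Let each interaction depend in an unknown way, with bounded derivative, on its own $q$ uniformly random parameters, and let the ground state be unique and gapped outside a fraction $p$ of the cube.
At a fixed small prediction error, $\mathcal{O}(\log n)$ samples still suffice when $p\le c/\sqrt n$.
In two or more dimensions this threshold is optimal up to a logarithm: for $C\log(n)/\sqrt n\le p\le c$, the worst-case sample complexity is $n(p\sqrt n)^q$ up to polylogarithmic factors.
The lower bound holds even when the learner receives the complete training ground states.
The matching learner is not computationally efficient.
A second example, with a nonuniform product distribution, requires $\Omega(n)$ samples on a connected region of the toric code phase where the gap above the four lowest levels is stable under all weak local perturbations.
\end{abstract}

\maketitle

\section{Introduction}

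Data from a few quantum experiments can let a classical computer predict ground state properties of Hamiltonians that were never realized in the laboratory.
Huang, Kueng, Torlai, Albert and Preskill proved this with polynomially many samples~\cite{huang}.
Lewis, Huang, Tran, Lehner, Kueng and Preskill~\cite{lewis} then showed that $\mathcal{O}(\log n)$ samples are enough for an unknown $n$-qubit family
\begin{equation}\label{eq:family}
H(x)=\sum_j h_j(\vec x_j),\qquad x=(\vec x_j)_j\in[-1,1]^m,
\end{equation}
of known geometry, in which each local term has its own parameters.
A related bound was found independently in~\cite{onorati}.
Later work treats dissipative phases~\cite{dissipative} and long-range interactions~\cite{smid}, and removes the dependence on $n$ for a known observable~\cite{wanner}.

These results are usually summarized as efficient learning within a phase of matter.
The hypothesis of~\cite{lewis} is stronger than this summary suggests: the gap must be open on the \emph{whole cube} $[-1,1]^m$.
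The proof resets all parameters far from the observable to zero, and it needs a gap throughout that deformation.
Since the conclusion only concerns the average error over $x$, one might expect a gap at most values of $x$ to be enough.
One might also expect any connected gapped region containing the data to be enough.

In this work, we show that both expectations are false, and we find the gapless volume that can be tolerated.
Let $x$ be uniform, let each term have $q$ parameters, and suppose that the ground state is unique and gapped outside a fraction $p$ of the cube.
For a fixed small prediction error and spatial dimension $d\ge2$, the optimal number of samples is
\begin{equation}\label{eq:summary}
N^*=\begin{cases}
\Theta(\log n), & p\le c/\sqrt n,\\[2pt]
\tilde\Theta\big(n\,(p\sqrt n)^q\big), & C\log(n)/\sqrt n\le p\le c,
\end{cases}
\end{equation}
where $\tilde\Theta$ hides powers of $\log n$.
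The first line is achieved by the algorithm of~\cite{lewis}.
Increasing $p$ by a logarithmic factor then makes the sample complexity of every algorithm jump from logarithmic to more than linear.
This happens while the gapless fraction still tends to zero, so it is not caused by errors on the gapless inputs themselves.
A thin gapless wall can carry enough information to make the gapped inputs hard to predict.

The hard instances behind Eq.~\eqref{eq:summary} lie close to a first-order transition.
One could object that they are not in the interior of a phase.
We therefore give a second example, built from the toric code.
Its data lie in a connected region where the gap survives every weak local perturbation, and yet $\Omega(n)$ samples are necessary.

The lower bound $n^{\Omega(1/\epsilon)}$ of~\cite{huang} concerns a model without the known local parameterization in Eq.~\eqref{eq:family}; our examples retain that structure.
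The hardness results of~\cite{unlearnable} concern a different task, learning the distributions that describe certain mixed-state phases.
We know of no earlier bound on the sample complexity in terms of the gapless volume.

\section{Setting and rigorous guarantees}

\subsection{Definitions}

We place $n=L^d$ qubits on the periodic lattice $(\mathbb{Z}/L\mathbb{Z})^d$.
There is one term $h_j(\vec x_j)$ for each site $j$, supported within a fixed distance $r_0\ge1$ of $j$, with $\vec x_j\in[-1,1]^q$.
Thus $m=qn$.
As in~\cite{lewis}, the terms are unknown and satisfy $\|h_j\|\le1$ and $\|\partial h_j/\partial\hat u\|\le1$ for every unit vector $\hat u$; we take them to be continuously differentiable.
The state $\rho(x)$ is the normalized projector onto the ground space.

The target is $f(x)=\Tr(O\rho(x))$, where $O$ is an unknown sum of geometrically local observables with $\|O\|\le1$.
Write $O=\sum_{P\in\Sgeo}\alpha_PP$, where $\Sgeo$ contains the $\mathcal{O}(n)$ Pauli operators of a fixed range.
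Theorem~2 of~\cite{lewis} states that
\begin{equation}\label{eq:pauli}
\sum_P|\alpha_P|\le C_0
\end{equation}
for a constant $C_0$.
We set $f_P(x)=\Tr(P\rho(x))$.

\begin{definition}[Gapless fraction]
Fix $0<\gamma\le1$.
Let $\Delta(x)$ be the difference between the two lowest eigenvalues of $H(x)$, counted with multiplicity.
The gapless fraction of the family is $\Pr[\Delta(x)<\gamma]$ for uniform $x\in[-1,1]^m$.
\end{definition}

Let $0<\epsilon\le1/10$.
A learner receives $N$ pairs $(x_i,y_i)$, where the $x_i$ are independent and $|y_i-f(x_i)|\le\epsilon$.
It \emph{succeeds} if its output $\hat f$ satisfies
\begin{equation}
\|\hat f-f\|_2^2\triangleq\E_x|\hat f(x)-f(x)|^2\le\epsilon .
\end{equation}
The inputs are uniform except in Theorem~\ref{thm:toric}.
We write $N^*(n,p)$ for the least $N$ with which some learner succeeds with probability at least $2/3$, for every family of gapless fraction at most $p$, every $O$, and every admissible choice of labels.

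The positive constants $c,C$ may depend on $d,q,r_0,\gamma$ and the range of $O$, and may change from line to line.
Throughout, $n$ is sufficiently large.

\subsection{The threshold}

Our first result is the lower bound.
It allows the learner to see the training ground states in full, so it also applies to classical shadows and to learners with quantum memory.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $C\log(n)/\sqrt n\le p\le1$.
There is a collection of nearest-neighbor Ising families, each of gapless fraction at most $p$, on which learning a known single-qubit observable with success probability $2/3$ requires
\begin{equation}
N\ge c\,n\,(p\sqrt n)^q .
\end{equation}
This holds even if the learner is given every matrix $\rho(x_i)$.
Outside a fraction $p$ of the cube, each Hamiltonian has a product ground state and is joined to $-\sum_jZ_j$ by a uniformly gapped path of local Hamiltonians (which leaves the family).
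\end{theorem}

Below the threshold, the guarantee of~\cite{lewis} survives in every dimension.

\begin{theorem}[Logarithmic regime]\label{thm:log}
Let $d\ge1$, and suppose that the gapless fraction is at most $c\epsilon/\sqrt n$.
With suitable hyperparameters, the $\ell_1$-constrained regression of~\cite{lewis} succeeds with probability at least $1-\delta$ from $N=\log(n/\delta)\,2^{\polylog(1/\epsilon)}$ uniform samples.
\end{theorem}

Above the threshold, no quantum family is substantially harder than the classical examples of Theorem~\ref{thm:lower}.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $d\ge1$, fix $\epsilon$, and let $p\le c\epsilon$. Then
\begin{equation}
N^*(n,p)\le n\,(1+p\sqrt n)^q\,\polylog(n).
\end{equation}
\end{theorem}

The learner in Theorem~\ref{thm:upper} searches an exponentially large set of hypotheses.
Together with an elementary $\Omega(\log n)$ bound, the three theorems give Eq.~\eqref{eq:summary}, with constants that depend on $\epsilon$.
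In particular, the exponent of $n$ is discontinuous.

\begin{corollary}\label{cor:jump}
Fix $d\ge2$ and $\epsilon$.
If $\alpha>1/2$, then $N^*(n,n^{-\alpha})=\Theta(\log n)$.
If $0<\alpha<1/2$, then $N^*(n,n^{-\alpha})=\tilde\Theta\big(n^{1+q(1/2-\alpha)}\big)$.
\end{corollary}

\subsection{Connected and stable regions}

The next example has qubits on the edges of an $L\times L$ torus.
Its terms obey the same norm bounds as above, and each has its own parameters.
We call a family \emph{affine} if every term is an affine function of its parameters.

\begin{theorem}[Hardness inside a stable phase]\label{thm:toric}
There are affine families $H_\sigma(x)$ on $n=2L^2$ qubits, a product distribution $\mathcal D$, a known four-qubit Pauli observable, and regions $\Omega_\sigma\subseteq[-1,1]^m$ containing the support of $\mathcal D$, with the following properties.
\begin{enumerate}
\item[(i)] On $\Omega_\sigma$ there are four ground states, with gap $1/10$ above them. Any two points of $\Omega_\sigma$ are joined inside $\Omega_\sigma$ by a path of $\ell_\infty$ length less than $30$.
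\item[(ii)] For every fixed range there is $J>0$, independent of $n$, such that adding one term of that range and of norm at most $J$ per site leaves the four lowest levels separated from the rest by at least $1/20$, everywhere on $\Omega_\sigma$.
\item[(iii)] A learner that succeeds under $\mathcal D$ with probability $2/3$ for every $\sigma$ needs $\Omega(n)$ samples, even if it is given the matrices $H_\sigma(x_i)$.
\end{enumerate}
Conversely, for fixed $\epsilon$, $\mathcal{O}(n\log n)$ samples suffice for every affine family and every distribution supported where the gap above the ground space is at least $\gamma$.
\end{theorem}

\section{Proof ideas}

We outline the arguments here and give the full proofs in the appendices.

\subsection{A ferromagnet that takes a vote}

Consider an Ising ferromagnet in random longitudinal fields of strength about $1/K$.
When $d\ge2$ and $K\ge C\log n$, the fields are too weak to pay for any domain wall.
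This is a finite-size form of the Imry--Ma comparison~\cite{imry}; much sharper estimates in the plane appear in~\cite{ding}.
All spins then follow the sign of the total field, so one spin reports a vote over the entire lattice.

The total field has size $\sqrt n/K$, so the gap is small with probability about $K/\sqrt n$.
Moreover, a field of amplitude $1/K$ can oscillate on the scale $1/K$ while keeping a bounded derivative.
Each term can therefore hide $K^q$ signs.
A ground state reveals one bit, and about $nK^q$ samples are needed.
Setting $K\approx p\sqrt n$ gives Theorem~\ref{thm:lower}.

\subsection{Random paths rarely close the gap}

To compare two inputs, we let all coordinates move at once with independent random velocities.
The path is chosen so that its position is uniform at every time.
The contributions to the rate of change of the gap then have independent signs, and their sum is of order $\sqrt n$.
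Hence the path meets a small gap with probability $\mathcal{O}(p\sqrt n)$.
This adapts the Gaussian interpolation argument of Maurey and Pisier~\cite{pisier}, and its use for boundaries of sets by Ledoux~\cite{ledoux}.
On the remaining paths, the locality estimate used in~\cite{lewis} applies, and Theorem~\ref{thm:log} follows.

\subsection{Metastable branches and moments}

For Theorem~\ref{thm:upper}, divide the cube into boxes of side slightly below $1/(1+p\sqrt n)$.
A random path inside a typical box stays gapped.
It is not enough to know the terms to this accuracy, because a systematic error of order $1/n$ per term can switch the ground state.
We record instead, for each term and each cell of its parameters, all moments up to order $\mathcal{O}(\log n)$.
Covers built from moments were used for sums of independent variables in~\cite{dp}.

Suppose that two families have the same moments but different ground states on one box.
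We continue each ground state to an approximate eigenstate of both families, using local Schrieffer--Wolff rotations as in~\cite{teufel,yin}.
The energy difference of these two branches is a sum of small local polynomials.
It must be almost always positive for one family and almost always negative for the other.
But the moments fix its mean, and such a sum cannot lie almost always on one side of its mean.
This contradiction bounds the number of distinguishable targets.

\subsection{An anyon trap}

For Theorem~\ref{thm:toric}, delete one star term from the toric code~\cite{kitaev}.
Conservation of charge forces the deleted stabilizer to equal the product of the signs of all other star terms.
The gap remains stable, because changing this charge creates a second anyon that does cost energy.
For comparison, local insensitivity to distant changes of the Hamiltonian is proved in~\cite{invertible} for a class of invertible frustration-free states.

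\section{Outlook}

In two or more dimensions, the logarithmic sample complexity of~\cite{lewis} tolerates a gapless fraction of order $n^{-1/2}$ and essentially no more.
Membership of the data in one phase, even a stable one, does not replace this condition.

Several questions remain.
We have not determined the behavior between $c/\sqrt n$ and $C\log(n)/\sqrt n$.
Our lower bound does not apply to chains, where a domain wall has constant cost.
Can a chain tolerate a gapless fraction independent of $n$?
Theorems~\ref{thm:log} and~\ref{thm:upper} count every degenerate point as gapless, and it would be useful to allow a fixed degeneracy.
Finally, which physical assumptions permit a computationally efficient learner above the threshold?

\newpage
\appendix

\begin{center}{\large\bf Appendices}\end{center}

Appendix~\ref{app:lower} proves the lower bound and can be read on its own.
Appendix~\ref{app:paths} introduces the random paths and treats the logarithmic regime.
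Appendix~\ref{app:branch} constructs the metastable branches, which Appendix~\ref{app:upper} combines with the random paths to prove the matching upper bound.
Appendix~\ref{app:toric} contains the toric code example.

\section{Lower bound from a ferromagnet}\label{app:lower}

\subsection{The families}

Let $K$ be a positive integer, and divide $[-1,1]^q$ into $K^q$ equal cubic cells. Define
\begin{equation}
b(\vec x)\triangleq\prod_{i=1}^q\sin^3\!\big(\pi K(x_i+1)\big).
\end{equation}
On each cell, $b$ has mean zero and mean square $s^2=(5/16)^q$.
Both $b$ and $\nabla b$ vanish on the cell boundaries, and $|\nabla b|\le3\pi K\sqrt q$.

Let $\sigma$ assign a sign $\sigma_{j,\mathsf c}$ to each site $j$ and cell $\mathsf c$.
There are $T=nK^q$ signs.
Put $g_j(\vec x_j)=\sigma_{j,\mathsf c}\,b(\vec x_j)$ for $\vec x_j\in\mathsf c$, and set
\begin{equation}
h_j(\vec x_j)=-\frac1{2d}\sum_{i=1}^dZ_jZ_{j+e_i}-\frac aK\,g_j(\vec x_j)Z_j,
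\qquad a=\frac1{3\pi\sqrt q}.
\end{equation}
These terms are continuously differentiable and obey the required bounds.
For uniform $x$, the $g_j$ are independent, centered and bounded by $1$.
Their common law does not depend on $K$ or $\sigma$.
Write $G=\sum_jg_j$, and let $\partial A$ be the set of edges leaving a set $A$ of sites.

\subsection{Absence of domain walls}

\begin{lemma}[Fields are controlled by boundaries]\label{lem:walls}
Let $d\ge2$.
With probability at least $1-n^{-q-2}$, every set $A$ with $|A|\le n/2$ satisfies
\begin{equation}\label{eq:walls}
\Big|\sum_{j\in A}g_j\Big|\le C_1\log(n)\,|\partial A|,
\end{equation}
where $C_1$ is a constant.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the graph Laplacian and $\mathcal L^+$ its pseudoinverse.
For neighboring sites $u,v$, define the current $F_{uv}=(\mathcal L^+g)_u-(\mathcal L^+g)_v$.
The total current out of $u$ is $g_u-G/n$. Hence
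\begin{equation}\label{eq:flow}
\Big|\sum_{j\in A}g_j\Big|\le|\partial A|\max_{uv}|F_{uv}|+\frac{|A||G|}n .
\end{equation}
The eigenvalues of $\mathcal L$ are $\lambda_k=\sum_{\nu=1}^d|1-e^{ik_\nu}|^2\ge c|k|^2$, for lattice momenta $k\in(-\pi,\pi]^d$.
If the edge $uv$ has direction $\nu$, then $F_{uv}$ is a linear form in $g$ whose squared coefficients sum to
\begin{equation}
\frac1n\sum_{k\ne0}\frac{|1-e^{ik_\nu}|^2}{\lambda_k^2}\le\frac1n\sum_{k\ne0}\frac1{\lambda_k}\le C\log n .
\end{equation}
The last step uses $d\ge2$.
By Hoeffding's inequality and a union bound, with the stated probability we have $\max|F_{uv}|\le C\log n$ and $|G|\le C\sqrt{n\log n}$.

It remains to bound $|A|$.
Route each ordered pair of sites by increasing one coordinate at a time, in a fixed order.
By translation invariance, each edge carries at most $nL$ routes.
Thus $nL|\partial A|\ge|A|(n-|A|)$, and so $|A|\le2L|\partial A|\le2\sqrt n\,|\partial A|$.
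Substituting in Eq.~\eqref{eq:flow} proves the lemma.
\end{proof}

\begin{lemma}[Ground state and gap]\label{lem:ising}
Let $K\ge4daC_1\log n$, and suppose that the event of Lemma~\ref{lem:walls} holds and $G\ne0$.
Then the ground state is unique, it has $Z_j=\mathrm{sign}(G)$ for all $j$, and
\begin{equation}
\Delta(x)\ge\min\{1,\,2a|G|/K\}.
\end{equation}
\end{lemma}

\begin{proof}
The Hamiltonian is diagonal.
Every nonconstant spin configuration arises from a constant one by flipping a nonempty set $A$ with $|A|\le n/2$.
The flip raises the energy by at least
\begin{equation}
\frac{|\partial A|}d-\frac{2a}K\Big|\sum_{j\in A}g_j\Big|\ge\frac{|\partial A|}{2d}\ge1,
\end{equation}
because every cut of the periodic lattice has at least $2d$ edges.
The two constant configurations differ in energy by $2a|G|/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By the Berry--Esseen theorem, $\Pr[|G|<K/(2a)]+n^{-q-2}\le C_2K/\sqrt n$ for a constant $C_2\ge1$.
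Choose $K=\lfloor p\sqrt n/C_2\rfloor$.
The assumption on $p$ gives $K\ge4daC_1\log n$.
By Lemma~\ref{lem:ising}, outside a fraction $p$ of the cube the ground state is a constant configuration and $\Delta(x)\ge1$.

At any such point, turn on the field $-\mathrm{sign}(G)\sum_jZ_j$, then turn off $H(x)$, and then rotate the field to $-\sum_jZ_j$.
During the first two steps, both parts of the Hamiltonian have the same ground state.
The gap therefore stays at least $1$.
This proves the last sentence of the theorem.

Let $O=Z_0$, and let $f_\sigma$ be the corresponding target.
The $T$ functions
\begin{equation}
\chi_{j,\mathsf c}(x)=s^{-1}K^{q/2}\,b(\vec x_j)\,\mathbf 1[\vec x_j\in\mathsf c]
\end{equation}
are orthonormal in $L^2$.
Consider the unit vector
\begin{equation}
u_\sigma\triangleq\frac1{\sqrt T}\sum_{j,\mathsf c}\sigma_{j,\mathsf c}\chi_{j,\mathsf c}=\frac G{s\sqrt n}.
\end{equation}
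Since $G\ne0$ almost surely, $f_\sigma=\mathrm{sign}(u_\sigma)$ with probability at least $1-n^{-q-2}$.
The central limit theorem gives $\langle f_\sigma,u_\sigma\rangle=\sqrt{2/\pi}+o(1)\ge3/4$.

We may clip the learner's output to $[-1,1]$.
Success then implies $\langle\hat f,u_\sigma\rangle\ge3/4-\sqrt\epsilon>0.4$.
For a fixed function $\hat f$ with $\|\hat f\|_2\le1$ and uniformly random $\sigma$, the inequalities of Bessel and Hoeffding give
\begin{equation}
\Pr_\sigma\big[\langle\hat f,u_\sigma\rangle>0.4\big]\le e^{-0.08T}.
\end{equation}
Fix the training inputs and the learner's random bits, which are independent of $\sigma$.
At most $2^N$ outputs can arise from data in which every ground state is a constant configuration.
The data have this form except with probability $Nn^{-q-2}$.
The success probability, averaged over $\sigma$, is therefore at most
\begin{equation}
2^Ne^{-0.08T}+Nn^{-q-2}.
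\end{equation}
Since $T\le n^{1+q/2}$, this tends to zero when $N\le T/10$. \qed

\section{Random paths and the logarithmic regime}\label{app:paths}

\subsection{Locality at a gapped point}

We use the following standard consequence of the spectral flow filter and the Lieb--Robinson bound~\cite{hw,bmns}.
It requires a gap for one Hamiltonian only.

\begin{fact}\label{fact:filter}
Let $H$ have terms of range $r_0$ and norm at most $1$, a unique ground state $\psi$, and gap at least $\gamma/2$.
For every Hermitian $A$ supported on a set $\Lambda$, there is a Hermitian $\mathcal I(A)$ with
\begin{equation}\label{eq:filter}
\big(A+i[\mathcal I(A),H]\big)\psi=\langle\psi|A|\psi\rangle\,\psi .
\end{equation}
For every $\ell\ge0$, there is a Hermitian $\mathcal I_\ell(A)$, supported within distance $\ell$ of $\Lambda$, such that
\begin{equation}
\|\mathcal I_\ell(A)\|\le C\|A\|,\qquad
\|\mathcal I(A)-\mathcal I_\ell(A)\|\le C|\Lambda|e^{-c\sqrt\ell}\|A\|.
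\end{equation}
\end{fact}

Here $\mathcal I(A)=\int W(t)e^{itH}Ae^{-itH}dt$, where $W$ is real, $\int W(t)e^{it\omega}dt=-i/\omega$ for $|\omega|\ge\gamma/2$, and $|W(t)|\le Ce^{-c\sqrt{|t|}}$.
The operator $\mathcal I_\ell(A)$ is its normalized partial trace over the distant sites.

By Eq.~\eqref{eq:filter} and first-order perturbation theory, $\partial_k\rho=-i[\mathcal I(\partial_kH),\rho]$ for every coordinate $k$.
We obtain the pointwise form of the derivative estimate in~\cite{lewis}:
\begin{equation}\label{eq:derivative}
|\partial_kf_P(x)|\le Ce^{-c\sqrt{\mathrm{dist}(k,P)}}\qquad\text{whenever }\Delta(x)\ge\gamma/2 .
\end{equation}
The distance is measured from the term containing $x_k$ to the support of $P$.

\subsection{Billiard paths}

\begin{definition}[Billiard path]
Partition each coordinate interval $[-1,1]$ into subintervals, which partitions the cube into boxes.
Choose a box with probability proportional to its volume.
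If its $k$th side has length $\lambda_k$, view that side as a circle of length $2\lambda_k$ folded in half.
Independently for each $k$, choose $\Theta_k$ uniformly on the circle and $\xi_k$ uniformly in $[-\lambda_k,\lambda_k]$.
For $0\le t\le1$, let $X_k(t)$ be the image of $\Theta_k+t\xi_k$ under the folding.
The path $X$ is \emph{bad} if $\Delta(X(t))<\gamma/2$ for some $t$.
\end{definition}

Given the box, $X(0)$ and $X(1)$ are independent and uniform in it.
For each fixed $t$, the point $\Theta_k+t\xi_k$ is uniform and independent of $\xi_k$.
Hence $X(t)$ is uniform in the cube.
Conditioned on $X(t)$, the velocities $\dot X_k(t)$ are independent and uniform in $[-\lambda_k,\lambda_k]$.

\begin{lemma}[Bad paths are rare]\label{lem:path}
If the gapless fraction is at most $p$ and all sides have length at most $\lambda$, then
\begin{equation}
\Pr[X\text{ is bad}]\le p\big(1+4\lambda\sqrt m/\gamma\big).
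\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(x)=\min\{1,\max\{0,\,2-2\Delta(x)/\gamma\}\}$.
By Weyl's inequality, $\Delta$ is $2$-Lipschitz in each coordinate.
Thus $\varphi$ is differentiable almost everywhere, with $|\nabla\varphi|\le4\sqrt m/\gamma$.
On $\{\Delta\ge\gamma\}$, the function $\varphi$ takes its minimum value $0$, so its gradient vanishes almost everywhere there.

A bad path reaches $\varphi=1$.
Since $X(t)$ is uniform, the chain rule holds for almost every time and almost every path. Therefore
\begin{equation}
\Pr[X\text{ is bad}]\le\E\,\varphi(X(0))+\int_0^1\E\,\big|\nabla\varphi(X(t))\cdot\dot X(t)\big|\,dt .
\end{equation}
The first term is at most $p$.
Conditioned on $X(t)$, the velocities are independent and centered.
The Cauchy--Schwarz inequality then bounds the integrand by $\lambda\,\E|\nabla\varphi(X(t))|\le4p\lambda\sqrt m/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

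We recall the feature map of~\cite{lewis}.
For each $P\in\Sgeo$, coordinates within distance $\delta_1$ of $P$ are divided into intervals of length at most $\delta_2$.
All other coordinates are left undivided.
The features $\phi(x)$ are the indicators of the resulting boxes, for all $P$.
The algorithm minimizes the empirical squared error of $\mathbf w\cdot\phi$ subject to $\|\mathbf w\|_1\le B$.

Let $\bar f_P$ be the average of $f_P$ on each box of the partition for $P$, and run the billiard path for that partition.
If the path is not bad, integrating Eq.~\eqref{eq:derivative} gives
\begin{equation}
|f_P(X(1))-f_P(X(0))|\le\eta\triangleq C\delta_2+Ce^{-c\sqrt{\delta_1}}.
\end{equation}
Lemma~\ref{lem:path} with $\lambda=2$ now yields
\begin{equation}
\|f_P-\bar f_P\|_2^2=\tfrac12\,\E\,|f_P(X(1))-f_P(X(0))|^2\le\eta^2+Cp\sqrt n .
\end{equation}
Choose $\delta_1=C\log^2(1/\epsilon)$ and $\delta_2=1/\lceil C/\epsilon\rceil$, and put $g=\sum_P\alpha_P\bar f_P$.
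Eq.~\eqref{eq:pauli} and $p\le c\epsilon/\sqrt n$ give $\|g-f\|_2^2\le\epsilon/200$.
Each partition has $2^{\polylog(1/\epsilon)}$ boxes.
Hence $g=\mathbf w\cdot\phi$ with $\|\mathbf w\|_1\le B=2^{\polylog(1/\epsilon)}$, and the number of features is $m_\phi=n\,2^{\polylog(1/\epsilon)}$.

Write $\|\cdot\|_N$ for the empirical root mean square.
Apply the generalization bound for $\ell_1$-bounded linear hypotheses~\cite[Theorem 11.16]{mohri} to the exact labels $f(x_i)$.
With probability at least $1-\delta/2$, every feasible hypothesis $h$ satisfies
\begin{equation}
\|h-f\|_2^2\le\|h-f\|_N^2+CB^2\sqrt{\log(m_\phi/\delta)/N}.
\end{equation}
For the stated $N$, the last term is at most $\epsilon/200$.
Hoeffding's inequality also gives $\|g-f\|_N^2\le\epsilon/100$ with probability at least $1-\delta/2$.
The minimizer $\hat f$ fits the labels at least as well as $g$, so
\begin{equation}\label{eq:erm}
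\|\hat f-f\|_N\le\|g-f\|_N+2\epsilon\le0.74\sqrt\epsilon ,
\end{equation}
where we used $\epsilon\le1/10$.
It follows that $\|\hat f-f\|_2^2\le\epsilon$. \qed

\section{Metastable continuation of a ground state}\label{app:branch}

Expand each term in the Pauli operators on the ball of radius $r_0$ about its site.
Let $z=(z_a)$ list all the resulting coefficients, and write $H[z]=\sum_az_aP_a$.
Each index $a$ belongs to one site, and each site has $\mathcal{O}(1)$ indices.
Set $M=\lceil3\log_2n\rceil$.

The next lemma continues a gapped ground state to nearby Hamiltonians, for which it need not be the ground state.
The construction is of the type used in~\cite{teufel,yin}.
We prove it because we need the polynomial form of the energy.

\begin{lemma}[Metastable branch]\label{lem:branch}
There are $1\le R\le\polylog(n)$ and $1\ge\kappa\ge1/\polylog(n)$ with the following property.
Suppose that $H[z^0]$ has terms of norm at most $1$, a unique ground state $\psi$ of energy $E$, and gap at least $\gamma/2$.
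Then there are unit vectors $\Phi(z)$ and a real polynomial
\begin{equation}
e(z)=E+\sum_je_j(z-z^0)
\end{equation}
such that the following hold.
\begin{enumerate}
\item[(a)] Each $e_j$ has degree at most $M$ and no constant term. It involves only variables of sites within distance $R$ of $j$. The absolute values of its coefficients of degree $k$ sum to at most $C\kappa^{-k}$.
\item[(b)] If $\|z-z^0\|_\infty\le\eta\kappa$ with $\eta\le1/2$, then for every $P\in\Sgeo$,
\begin{equation}
\big\|\big(H[z]-e(z)\big)\Phi(z)\big\|\le\frac1n,\qquad
\big|\langle\Phi(z)|P|\Phi(z)\rangle-\langle\psi|P|\psi\rangle\big|\le C\eta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=z-z^0$, $H_0=H[z^0]$, $V=\sum_av_aP_a$ and $\ell=\lceil\log^3n\rceil$.

\emph{Local polynomials.}
We work with finite sums $A=\sum_\nu\mathsf m_\nu(v)A_\nu$, where $\mathsf m_\nu$ is a monomial and $A_\nu$ is an operator.
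Each summand carries a nonempty set $\Lambda_\nu$, which contains the support of $A_\nu$ and the sites of the variables in $\mathsf m_\nu$.
For $H_0$ and $V$, these sets are the balls of radius $r_0$.
Define
\begin{equation}
\|A\|_\loc=\max_j\sum_{\nu:\,j\in\Lambda_\nu}\|A_\nu\| .
\end{equation}
If $A$ is homogeneous of degree $k$, its operator norm is at most $n\|A\|_\loc\|v\|_\infty^k$.
We form commutators summand by summand.
Pairs with disjoint sets are dropped, and every other pair carries the union of its two sets.
If all sets in $A$ and $B$ have size at most $D$, then
\begin{equation}\label{eq:comm}
\|[A,B]\|_\loc\le4D\|A\|_\loc\|B\|_\loc .
\end{equation}

\emph{The recursion.}
For $k=1,\dots,M$, let $Y_k$ be the part of degree $k$ in the formal series
\begin{equation}
\sum_{r\ge0}\frac1{r!}\big(i\,\ad_{S_1+\dots+S_{k-1}}\big)^r(H_0+V).
\end{equation}
Obtain $S_k$ by applying the map $\mathcal I_\ell$ for $H_0$ to each summand of $Y_k$, and enlarging its set by distance $\ell$.
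All these summands are Hermitian.
Let $S=\sum_{k\le M}S_k$.
For $1\le k\le M$, the part of degree $k$ in $e^{iS}(H_0+V)e^{-iS}$ is $Y_k+i[S_k,H_0]$.
We define
\begin{equation}
\Phi(z)=e^{-iS}\psi,\qquad e(z)=E+\sum_{k=1}^M\langle\psi|Y_k|\psi\rangle .
\end{equation}

\emph{Sizes of the sets.}
Let $w=2\ell+2r_0$.
We claim that the sets in $S_k$ have diameter at most $(2k-1)w$.
This holds for $k=1$, since $Y_1=V$.
For $k\ge2$, a summand of $Y_k$ comes from a nested commutator of $S_{k_1},\dots,S_{k_r}$ with $H_0$ or with $V$.
In the first case $r\ge2$ and $\sum k_i=k$, and in the second $r\ge1$ and $\sum k_i=k-1$.
In both cases the diameter is at most $2r_0+(2k-2)w$.
The enlargement adds $2\ell$, which proves the claim.

Thus every set in a nested commutator with at most $M+1$ factors $S_k$ has diameter at most
\begin{equation}
R\triangleq2r_0+2M(M+1)w .
\end{equation}
Its size is at most $D=(2R+1)^d$.

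\emph{Norms.}
Put $s_k=4D\|S_k\|_\loc$.
By Eq.~\eqref{eq:comm}, for $r\le M+1$ and $B\in\{H_0,V\}$,
\begin{equation}\label{eq:nested}
\|\ad_{S_{k_1}}\cdots\ad_{S_{k_r}}B\|_\loc\le Cs_{k_1}\cdots s_{k_r}.
\end{equation}
An enlarged set contains $j$ only if the original set meets the ball of radius $\ell$ about $j$.
Hence $\|S_k\|_\loc\le CD\|Y_k\|_\loc$.
Let $\Gamma=CD^2\ge1$ with $C$ large enough, let $\kappa=1/(16\Gamma^2)$, and let $u_k=\sum_{i\le k}s_i\kappa^i$.
The recursion gives $u_0=0$ and
\begin{equation}
u_k\le\Gamma\Big(\sum_{r\ge2}u_{k-1}^r+\kappa\sum_{r\ge0}u_{k-1}^r\Big)=\Gamma\,\frac{u_{k-1}^2+\kappa}{1-u_{k-1}} .
\end{equation}
By induction, $u_k\le1/(4\Gamma)\le1/4$ for all $k\le M$.
Summing Eq.~\eqref{eq:nested} over all nested commutators $A$ with $0\le r\le M+1$, we find
\begin{equation}\label{eq:majorant}
\sum_A\kappa^{\deg A}\|A\|_\loc\le C .
\end{equation}
In particular, $\|Y_k\|_\loc\le C\kappa^{-k}$.
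Assigning each summand of $Y_k$ to one site of its set proves (a).

\emph{Errors.}
Let $\|v\|_\infty\le\eta\kappa$.
Since $e^{itS}$ is unitary, Taylor's theorem gives
\begin{equation}
\Big\|e^{iS}H[z]e^{-iS}-\sum_{r=0}^M\frac{(i\,\ad_S)^r}{r!}H[z]\Big\|\le\big\|\ad_S^{M+1}H[z]\big\| .
\end{equation}
The commutator on the right contains only degrees above $M$.
By Eq.~\eqref{eq:majorant}, it and all parts of degree above $M$ in the finite sum have total norm at most $Cn2^{-M}\le Cn^{-2}$.

Our choice of $\ell$ gives $\|\mathcal I(A)-\mathcal I_\ell(A)\|\le n^{-10}\|A\|$.
Using Eq.~\eqref{eq:filter} and $\|H_0\|\le n$, we obtain
\begin{equation}
\big\|\big(Y_k+i[S_k,H_0]-\langle\psi|Y_k|\psi\rangle\big)\psi\big\|\le Cn^{-8}2^{-k}.
\end{equation}
Adding these errors proves the first inequality in (b).
The second follows from
\begin{equation}
\|e^{iS}Pe^{-iS}-P\|\le\|[S,P]\|\le C\sum_k\|S_k\|_\loc(\eta\kappa)^k\le C\eta . \qedhere
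\end{equation}
\end{proof}

\section{Sample complexity above the threshold}\label{app:upper}

\subsection{Sums of local functions fluctuate in both directions}

\begin{lemma}\label{lem:twosided}
Attach independent random variables to the sites.
Let $Y=\sum_jY_j$, where $|Y_j|\le\omega$ and $Y_j$ depends only on the variables within distance $R\ge1$ of $j$.
If $u>C\omega R^{3d/2}$, then
\begin{equation}
\Pr[Y-\E Y\ge u]<0.999 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose otherwise.
Let $Y_0=Y-\E Y$ and $\sigma^2=\E Y_0^2$, so that $\sigma^2\ge0.999u^2$.
Reveal the variables one site at a time, and write $Y_0=\sum_jD_j$ as a sum of martingale differences.
Only those summands of $Y$ that depend on site $j$ contribute to $D_j$.
Hence $|D_j|\le C\omega R^d$, and $D_j$ depends only on the variables within distance $2R$ of $j$.
Differences at sites more than $4R$ apart are independent. Therefore
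\begin{equation}
\E\Big(\sum_jD_j^2\Big)^2\le\sigma^4+C\omega^2R^{3d}\sigma^2\le2\sigma^4 .
\end{equation}
Burkholder's inequality~\cite{burkholder} states that $\E Y_0^4\le81\,\E(\sum_jD_j^2)^2$.
Thus $\E Y_0^4\le162\sigma^4$, and H\"older's inequality gives $\E|Y_0|\ge\sigma/\sqrt{162}$.
On the other hand, $Y_0$ is centered, so
\begin{equation}
\E|Y_0|=2\,\E\max\{-Y_0,0\}\le2\sigma\sqrt{\Pr[Y_0<0]}\le\sigma/\sqrt{250}.
\end{equation}
This is a contradiction.
\end{proof}

\subsection{Moments determine the target}

Take $R,\kappa$ from Lemma~\ref{lem:branch}, and set
\begin{equation}
\eta=\frac1{R^{2d}\log n},\qquad
\tau=e^{-\log^2n},\qquad
K=\Big\lceil\frac{8\sqrt q\,(1+p\sqrt n)}{\eta\kappa}\Big\rceil .
\end{equation}
Divide each coordinate into $K$ equal intervals.
Each box is then a product of $n$ cells, one for each $\vec x_j$.

\begin{definition}[Signature]
For each site $j$, each of its $K^q$ cells, and each monomial of degree at most $M$ in the Pauli coefficients of $h_j(\vec x_j)$, take the mean of the monomial over the cell and round it down to a multiple of $\tau$.
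The list of these numbers is the signature of the family.
\end{definition}

The Pauli coefficients lie in $[-1,1]$, and there are $M^{\mathcal{O}(1)}$ monomials per cell.
The logarithm of the number of signatures is therefore at most
\begin{equation}\label{eq:count}
nK^qM^{\mathcal{O}(1)}\log(3/\tau)=n(1+p\sqrt n)^q\,\polylog(n).
\end{equation}

\begin{lemma}[Equal signatures give close targets]\label{lem:signature}
Let two families have gapless fraction at most $p$ and the same signature.
Then, uniformly in the families and in $P\in\Sgeo$,
\begin{equation}
\|f_P-f'_P\|_2^2\le Cp+C/\log n .
\end{equation}
\end{lemma}

\begin{proof}
Call a point $x$ in the interior of a box an \emph{anchor} of a family if $\Pr[X\text{ is bad}\mid X(0)=x]\le10^{-3}$.
An anchor has gap at least $\gamma/2$.
By Lemma~\ref{lem:path} and Markov's inequality, the fraction of points that are not anchors is at most
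\begin{equation}
Cp(1+\sqrt n/K)\le Cp+C/\log n .
\end{equation}
It thus suffices to prove $|f_P(x)-f_P'(x)|\le C\eta$ at every common anchor $x$.
Fix such a point, and suppose that this inequality fails for a sufficiently large $C$.

Let $z(y)$ and $z'(y)$ be the coefficient vectors of the two families, for $y$ in the box of $x$.
Each coefficient varies by at most $2\sqrt q/K$ on the box, and the means for the two families differ by at most $\tau$.
Hence all these vectors are within $\ell_\infty$ distance $4\sqrt q/K+\tau\le\eta\kappa$ of one another.
Apply Lemma~\ref{lem:branch} at $z(x)$ and at $z'(x)$, obtaining branches $(e,\Phi)$ and $(e',\Phi')$.
Part (b) holds for both branches at every $z(y)$ and every $z'(y)$.
Let $Y=e'-e$.

\emph{The sign of $Y$.}
Consider a path from $x$ that is not bad for the first family.
Let $E_0(t)$ be the ground energy of that family at $X(t)$.
The number $e(z(X(t)))$ is within $1/n$ of the spectrum, so
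\begin{equation}\label{eq:dichotomy}
e(z(X(t)))-E_0(t)\in[-1/n,1/n]\cup[\gamma/2-1/n,\infty).
\end{equation}
This function is continuous and vanishes at $t=0$.
It therefore stays in the first interval.
By the gap, at the endpoint $y=X(1)$ the vector $\Phi(z(y))$ is within $\mathcal{O}(1/n)$ of the ground state, up to a phase.

The alternative in Eq.~\eqref{eq:dichotomy} also holds for $e'(z(y))-E_0(1)$.
If this number were in the first interval, then $\Phi'(z(y))$ would be within $\mathcal{O}(1/n)$ of the same ground state.
Lemma~\ref{lem:branch}(b) would then give $|f_P(x)-f'_P(x)|\le C\eta$, which we have excluded.
So it lies in the second interval, and $Y(z(y))\ge\gamma/3$.

Given $X(0)=x$, the endpoint $y$ is uniform in the box.
Repeating the argument with the families exchanged, we conclude that
\begin{equation}\label{eq:signs}
\Pr_y\big[Y(z(y))\ge\gamma/3\big]\ge0.999,\qquad
\Pr_y\big[-Y(z'(y))\ge\gamma/3\big]\ge0.999 .
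\end{equation}

\emph{The mean of $Y$.}
A monomial of degree at most $M$ in $z-z^0$ expands into at most $2^M$ monomials in $z$, with coefficients bounded by $1$.
The mean of each of these factorizes into at most $M$ moments of single sites.
Each moment is bounded by $1$, and its values for the two families differ by at most $\tau$.
Lemma~\ref{lem:branch}(a) therefore gives
\begin{equation}
\big|\E_yY(z(y))-\E_yY(z'(y))\big|\le CnM^2(2/\kappa)^M\tau=o(1),
\end{equation}
since $(2/\kappa)^M=\exp(\mathcal{O}(\log n\log\log n))$.

It follows that one of the variables $Y(z(y))$ and $-Y(z'(y))$ has mean at most $\gamma/12$.
By Eq.~\eqref{eq:signs}, that variable exceeds its mean by at least $\gamma/4$ with probability at least $0.999$.
By Lemma~\ref{lem:branch}(a), it is a constant plus a sum of local functions of range $R$, each bounded by $C\eta$.
Since $\eta R^{3d/2}\to0$, this contradicts Lemma~\ref{lem:twosided}.
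\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:jump}}

\begin{lemma}[Learning from a finite list]\label{lem:finite}
Let $\mathcal G$ be a finite set of functions with values in $[-1,1]$.
For any input distribution, if some $g\in\mathcal G$ has $\|g-f\|_2^2\le\epsilon/200$, then least squares over $\mathcal G$ succeeds with probability at least $2/3$ from $\mathcal{O}(\epsilon^{-2}\log(2|\mathcal G|))$ samples.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $2/3$ the quantities $\|h-f\|_N^2$ and $\|h-f\|_2^2$ differ by at most $\epsilon/200$ for all $h\in\mathcal G$.
Eq.~\eqref{eq:erm} then applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every signature attained by a family of gapless fraction at most $p$, choose one such family as a representative.
Let $\mathcal G$ contain the functions $\sum_P\alpha'_Pf'_P$, clipped to $[-1,1]$.
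Here $f'_P$ comes from a representative, and each $\alpha'_P\in[-1,1]$ is a multiple of $n^{-3}$.
By Eq.~\eqref{eq:count}, $\log|\mathcal G|\le n(1+p\sqrt n)^q\,\polylog(n)$.
By Lemma~\ref{lem:signature} and Eq.~\eqref{eq:pauli}, some $g\in\mathcal G$ satisfies $\|g-f\|_2^2\le Cp+o(1)\le\epsilon/200$.
Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump} and Eq.~\eqref{eq:summary}]
It only remains to show that $N^*(n,0)=\Omega(\log n)$.
Let $t_j$ be the first coordinate of $\vec x_j$, and take $h_j=-(t_jZ_j+X_j)/2$.
The gap is at least $1$ everywhere.
The observable $Z_j$ has target $t_j/\sqrt{1+t_j^2}$.
These $n$ targets are at mutual distance $\sqrt{2-\pi/2}>2\sqrt\epsilon$, so an output can succeed for at most one of them.

Round the labels to a set of at most $2/\epsilon$ values.
For fixed inputs and random bits, the learner then has at most $(2/\epsilon)^N$ possible outputs.
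Hence $(2/\epsilon)^N\ge2n/3$.
\end{proof}

\section{Hardness inside the toric code phase}\label{app:toric}

We prove Theorem~\ref{thm:toric}.
Let $A_s$ be the product of $X$ over the four edges at a vertex $s$, and let $B_F$ be the product of $Z$ around a face $F$.
The toric code Hamiltonian is
\begin{equation}
H_{\mathrm{tc}}=\sum_s\frac{1-A_s}2+\sum_F\frac{1-B_F}2 .
\end{equation}
It has four ground states, and its eigenvalues are even integers because $\prod_sA_s=\prod_FB_F=1$.
We use the following case of the stability theorem of Bravyi, Hastings and Michalakis~\cite[Theorem 1]{bhm}.

\begin{fact}\label{fact:bhm}
Let $V$ have one term per site, of fixed range and norm at most $J$.
For sufficiently small $J$, up to an overall shift, the eigenvalue $k$ of $H_{\mathrm{tc}}$ broadens under $V$ into a band within $CJk+o(1)$ of $k$, as $L\to\infty$.
In particular, for small $J$ and large $L$, the fourth and fifth eigenvalues of $H_{\mathrm{tc}}+V$ differ by at least $3/2$.
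\end{fact}

\subsection{The families and their gapped regions}

Fix a vertex $o$, and let $Q_o=(1-A_o)/2$.
Each of the $T=L^2-1$ other vertices $s$ has a hidden sign $\sigma_s$ and $17$ parameters.
These are $t_s$ and $u_{s,P}$, where $P\in\{X,Y\}^{\otimes4}$ acts on the edges at $s$.
Define
\begin{equation}
A_s(x)=\sigma_st_sA_s+\sum_Pu_{s,P}P,\qquad
H_\sigma(x)=\frac1{10}\Big[\sum_{s\ne o}\frac{1-A_s(x)}2+\sum_F\frac{1-B_F}2\Big].
\end{equation}
The terms are affine and obey the norm bounds.
The observable is $O=A_o$.

For $\vartheta\in[-\pi,\pi]^n$, let $U_\vartheta=\prod_e\exp(-i\vartheta_eZ_e/2)$.
Let $\Omega_\sigma$ consist of all $x$ in the cube for which some $\vartheta$ satisfies $A_s(x)=U_\vartheta A_sU_\vartheta^\dagger$ for every $s\ne o$.
On this region,
\begin{equation}\label{eq:rotated}
10H_\sigma(x)=U_\vartheta(H_{\mathrm{tc}}-Q_o)U_\vartheta^\dagger .
\end{equation}

\emph{Proof of (i).}
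Since $A_o=\prod_{s\ne o}A_s$, the operator $H_{\mathrm{tc}}-Q_o$ has the same ground space as $H_{\mathrm{tc}}$, and its gap is $1$.
Given $x\in\Omega_\sigma$, first move linearly to the point that has $t=0$ and the same operators $A_s(x)$.
Its coordinates $u_{s,P}$ are products of four sines and cosines, so it lies in the cube.
The Hamiltonian is constant along this segment, whose $\ell_\infty$ length is at most $2$.
Then scale $\vartheta$ to zero, which takes length at most $4\pi$.
The endpoint does not depend on $x$, and $2(2+4\pi)<30$.

\emph{Proof of (ii).}
Conjugation by $U_\vartheta$ preserves the supports and norms of the perturbing terms.
By Eq.~\eqref{eq:rotated}, it is enough to consider $H_{\mathrm{tc}}+V-Q_o$ with $V$ as in Fact~\ref{fact:bhm}.
Subtracting the projector $Q_o$ lowers each ordered eigenvalue by an amount between $0$ and $1$.
The fourth and fifth eigenvalues therefore still differ by at least $1/2$.
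Dividing by $10$ gives the claim.

\subsection{The sample complexity}

Under $\mathcal D$, each vertex $s\ne o$ is independently \emph{active} with probability $1/T$.
An active vertex has $t_s=1$, an inactive vertex has $u_{s,XXXX}=1$, and all other parameters vanish.
Thus $A_s(x)=\sigma_s^{t_s}A_s$.
Any such pattern of signs is produced by conjugation with a product of $Z$ strings ending at $o$.
Hence $\mathcal D$ is supported in $\Omega_\sigma$.
Conservation of charge gives
\begin{equation}
f(x)=\prod_{s\text{ active}}\sigma_s .
\end{equation}

\emph{Proof of (iii).}
Choose $\sigma$ uniformly, and let $N\le T/100$.
The training Hamiltonians depend only on the signs at vertices that are active in some sample.
The expected number of these vertices is at most $N$.
With probability at least $0.9$, at least $0.9T$ vertices are therefore unseen.

Condition on such data and on the learner's random bits.
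For an unseen vertex $s$, consider the input at which only $s$ is active.
It has probability at least $1/(eT)$, and its label is $\sigma_s$.
These labels are independent and uniform.
With probability $1-o(1)$, the squared error is at least $1$ on at least $40\%$ of these inputs.
The prediction error is then at least $0.36/e>1/10$.
The learner thus succeeds with probability at most $0.1+o(1)$.

\emph{Proof of the converse.}
An affine family is specified by $\mathcal{O}(n)$ Pauli coefficients in $[-1,1]$.
Rounding them to multiples of $n^{-3}$ gives a family $H'$ with $\|H(x)-H'(x)\|=\mathcal{O}(n^{-2})$ for every $x$.
Let $\beta=n/\gamma$.
On the support of the distribution, the Gibbs state of $H(x)$ at inverse temperature $\beta$ is within $2\cdot2^ne^{-n}$ of $\rho(x)$ in trace norm.
By Duhamel's formula, it is also within $2\beta\|H(x)-H'(x)\|=\mathcal{O}(1/n)$ of the Gibbs state of $H'(x)$.

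Round the coefficients of $O$ in the same way.
The clipped Gibbs expectations of all rounded pairs $(H',O')$ form a list of $\exp(\mathcal{O}(n\log n))$ functions.
One of them is within $o(1)$ of $f$ on the support of the distribution.
Lemma~\ref{lem:finite} gives the claimed bound. \qed

\end{document}
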